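# The Budget Needed to Dominate Every Benchmark in Risk Adjusted Allocation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-criterion budget allocation model of Hu, Homem-de-Mello and Mehrotra can be infeasible when its benchmarks conflict. This paper asks how much money resolves the conflict, that is, how large a budget lets one allocation stochastically dominate every allocation of a unit budget. For the semi-deviation misallocation function and any fixed weight polytope, we determine the worst-case answer up to constant factors. With $n$ sites and a polytope of dimension $d$, exact dominance needs a budget of order $n^{(d+2)/(d+4)}$. If the dominance constraints have a tolerance $\iota\in(0,1/2]$, the worst case over all $n$ has order $\iota^{-d/(d+2)}$ for $d\ge1$ and $\ln(1/\iota)$ for $d=0$. Matching bounds are also given between these regimes and for any number of benchmarks. Finally, for a fixed number of criteria, exact general multivariate second order dominance needs a worst-case budget of the same order as its positive linear relaxation.

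**Key Words:** Multi-Criteria, Resource Allocation, Stochastic Dominance, Resource Augmentation, Convex Approximation

## 1 Introduction

Stochastic dominance constraints, introduced by Dentcheva and Ruszczyński (2003), require that no risk averse decision maker prefer a benchmark to the chosen solution. Dentcheva and Ruszczyński (2009) handle several criteria by comparing all nonnegative weighted sums. Homem-de-Mello and Mehrotra (2009) restrict the weights to a polyhedron $\mathcal P$, which gives the notion of $\mathcal P$-dominance.

Hu et al. (2011) use this notion to divide a homeland security budget, with a government allocation and a RAND allocation as benchmarks. They report that the conflict between the two makes their model infeasible when $\mathcal P$ is large. They also describe general multivariate dominance as too conservative for practice.

The usual response to infeasibility is to weaken the comparison. Recent examples are the transport-based relaxations of Dentcheva and Yi (2025) and Light (2026). The model of Hu et al. (2011) admits another response. It penalizes only the underfunding of a site, so a larger budget always restores feasibility. We ask how much larger the budget must be, even when every possible allocation is put forward as a benchmark. This is a resource augmentation question in the sense of Sleator and Tarjan (1985).

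The closest work concerns simultaneous optimization. Goel and Meyerson (2006) obtain logarithmic approximation guarantees for all symmetric concave profits at once. Papadimitriou and Yannakakis (2000) and Gupta et al. (2023, 2025) construct small sets of solutions that contain a nearly optimal member for each objective in a class. Funding every member of such a set gives a dominating allocation. With a grid of weights and thresholds, this costs $O(\iota^{-(d+1)})$, where $\iota$ is the tolerance and $d=\dim\mathcal P$. That approach overlooks the fact that money spent for one decision maker also helps others. We know of no earlier analysis of the minimum budget.

We determine its worst-case order jointly in the number of sites, the number of benchmarks, and the tolerance (Theorem 1). We also show that, for exact dominance, replacing weighted sums by general multivariate convex functions leaves this order unchanged (Theorem 2). The constants in both results depend on $\mathcal P$.

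Section 2 defines the models. Section 3 states the bounds and the steps of their analysis. Section 4 discusses their meaning for budget allocation, and Section 5 concludes. All proofs are in Appendix A.

## 2 Definitions and Models

### 2.1 The Budget Allocation Problem

There are $n$ sites and $m$ criteria. A *risk share matrix* $A$ is a random nonnegative $m\times n$ matrix whose rows sum to one. Money is measured in units of the nominal budget, so the nominal allocations form the set $\mathcal X:=\{y\in\mathbb R^n_+:\|y\|_1\le1\}$. As in Hu et al. (2011), the misallocation of $x\in\mathbb R^n_+$ under criterion $i$ is
$$M_i(x):=\sum_{j=1}^n(A_{ij}-x_j)_+ .$$
The random vector $M(x)$ lies in $[0,1]^m$. Its components are convex, nonincreasing and Lipschitz in $x$.

Vector inequalities, minima and positive parts are taken componentwise. Let $\mathbf 1$ be the vector of ones, and put $T_\delta z:=(z-\delta\mathbf 1)_+$. Since $\sum_j(a_j-\delta)_+\le(\sum_ja_j-\delta)_+$ for $a_j,\delta\ge0$, we have
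$$M(x+\delta\mathbf 1)\le T_\delta M(x). \tag{2.1}$$

Throughout, $\mathcal P$ is a fixed nonempty polytope of dimension $d$ in $\Delta:=\{w\in\mathbb R_+^m:\|w\|_1=1\}$. It may touch the boundary of $\Delta$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $\mathcal P$ and may change between occurrences.

### 2.2 Minimum Budget Models with Dominance

Given benchmarks $\mathcal Y\subseteq\mathcal X$ and a tolerance $\iota\ge0$, consider
$$
\begin{aligned}
\min_{x\ge0}\ \ &\|x\|_1\\
\text{s.t. }\ &E[(w\cdot M(x)-\eta)_+]\le E[(w\cdot M(y)-\eta)_+]+\iota,\qquad (w,\eta,y)\in\mathcal P\times\mathbb R\times\mathcal Y .
\end{aligned}\tag{2.2}
$$
These are constraints (3.3c) of Hu et al. (2011), and for $\iota=0$ they express $\mathcal P$-dominance. Their model is feasible exactly when the value of (2.2) is at most one. It suffices to take $\eta\in[0,1]$.

Let $B(n,q,\iota)$ be the supremum of the value of (2.2) over all risk share matrices with $n$ sites and all $\mathcal Y$ with at most $q$ elements. The case $q=\infty$ allows $\mathcal Y=\mathcal X$.

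We also study a stronger requirement. Let $\mathcal U$ consist of all maxima of finitely many functions $z\mapsto t\,w\cdot z-b$, where $t\ge0$, $w\in\mathcal P$ and $b\in\mathbb R$. The requirement is
$$E[u(M(x))]\le E[u(M(y))],\qquad (u,y)\in\mathcal U\times\mathcal X. \tag{2.3}$$
If $\mathcal P=\Delta$, every nondecreasing convex $u:\mathbb R^m\to\mathbb R$ is a uniform limit on $[0,1]^m$ of members of $\mathcal U$. In that case (2.3) is general multivariate second order dominance for losses, while (2.2) with $\iota=0$ imposes positive linear dominance.

## 3 Budget Bounds and Their Analysis

### 3.1 The Order of the Minimum Budget

With the convention $1/0=\infty$, let $\Lambda:=\min\{\ln(e/(n\iota)),\,n^{2/(d+4)}\}$ and
$$
\Phi(n,\iota):=\begin{cases}
\min\{\sqrt n,\ \ln(1/\iota)\}, & d=0,\\[2pt]
\iota^{-d/(d+2)}, & d\ge1,\ \iota\ge1/n,\\[2pt]
n^{d/(d+2)}\Lambda^{2/(d+2)}, & d\ge1,\ \iota<1/n.
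\end{cases}
$$

**Theorem 1** *For all $n\ge1$, $q\in\{1,2,\dots,\infty\}$ and $\iota\in[0,1/2]$,*
$$c\min\{q,\Phi(n,\iota)\}\le B(n,q,\iota)\le C\min\{q,\Phi(n,\iota)\}.$$
*In particular, $B(n,\infty,0)$ has order $n^{(d+2)/(d+4)}$.*

The next theorem shows that a budget of this last order also meets the stronger requirement.

**Theorem 2** *For every risk share matrix there is an $x\ge0$ satisfying (2.3) with $\|x\|_1\le Cn^{(d+2)/(d+4)}$. Hence, for fixed $m$, the worst-case budget needed to dominate all of $\mathcal X$ has order $n^{(m+1)/(m+3)}$ under both positive linear and general multivariate second order dominance.*

Appendix A.6 derives both theorems from the four propositions below.

### 3.2 Upper Bound

Fix $A$. A *test* is a pair $(u,y)\in\mathcal U\times\mathcal X$. It is a *hinge test* if $u(z)=(w\cdot z-\eta)_+$ with $w\in\mathcal P$ and $\eta\in[0,1]$. An allocation $x$ *passes* the test at $(\delta,\epsilon)$ if
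$$E[u(M(x+\delta\mathbf 1))]\le E[u(M(y))]+\epsilon .$$
Consider a list of tests $(u_1,y^1),\dots,(u_K,y^K)$, with $K\ge2$ and repetitions allowed. Index $k$ is *essential* at $(\delta,\epsilon)$ if $\sum_{l\ne k}y^l$ does not pass the $k$th test at $(\delta,\epsilon)$. In words, decision maker $k$ still objects after everyone else's proposal has been fully funded.

The first proposition converts bounds on the number of essential indices into a budget. Its proof uses the leave-one-out sampling argument of Clarkson (1995) and Gärtner and Welzl (2001), followed by the minimax theorem, as in Moran and Yehudayoff (2016). Averaging over a sequence of accuracies then avoids a logarithmic loss.

**Proposition 1** *Let $\delta,\epsilon\ge0$, not both zero. Let $\mathcal T$ be the set of hinge tests or, if $\epsilon=0$, the set of all tests. Let $S$ be the least nonnegative integer with $2^S\max\{\delta,\epsilon\}\ge1$. For $0\le s<S$, suppose that every list from $\mathcal T$ has at most $R_s$ essential indices at $(2^s\delta,2^s\epsilon)$, where $R_s$ is a positive integer. Then some $x\ge0$ with*
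$$\|x\|_1\le2n\delta+4\sum_{s<S}R_s$$
*passes every test in $\mathcal T$ at $(0,2\epsilon)$.*

The main work is to count essential indices. Both bounds below are independent of $A$, $n$ and the length of the list.

**Proposition 2** *Let $d\ge1$, $\delta\in[0,1]$ and $\epsilon\in(0,1]$. A list of hinge tests has at most $C\epsilon^{-d/(d+2)}$ essential indices at $(\delta,\epsilon)$. If $\delta>0$, their number is also at most*
$$C\delta^{-d/2}\ln\big(e+\delta^{(d+2)/2}/\epsilon\big).$$

**Proposition 3** *Let $d\ge1$ and $\delta\in(0,1]$. A list of arbitrary tests has at most $C\delta^{-(d+2)/2}$ essential indices at $(\delta,0)$.*

### 3.3 Lower Bound

The hard instances place loss vectors on $L$ parallel paraboloids, whose probabilities decrease geometrically as the losses increase. Weights distinguish points on one paraboloid, and thresholds distinguish the paraboloids.

**Proposition 4** *There is a constant $C_1\ge1$, depending only on $\mathcal P$, with the following property. If the positive integers $k$ and $L$ satisfy*
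$$L\le k^2,\qquad C_1Lk^{d+2}\le n,\qquad C_12^Lk^{d+2}\iota\le1, \tag{3.1}$$
*then $B(n,q,\iota)\ge c\min\{q,Lk^d\}$.*

## 4 Discussion on Budget Requirements

Disagreement about weights alone is inexpensive. If all decision makers are risk neutral, the sum of $m$ minimizers over $\mathcal X$, one for each $E[M_i]$, satisfies them all. Disagreement about risk aversion alone is the case $d=0$, where the budget is at most logarithmic in $1/\iota$. Theorem 1 shows that the two together force polynomial growth in $1/\iota$ when there are enough sites.

Three elementary bounds provide a comparison. Funding every benchmark costs at most $q$, and funding every site fully costs $n$. Repeatedly adding a violated benchmark costs at most $m/\iota$, because each addition lowers $E\|M(x)\|_1$ by more than $\iota$. For $\mathcal P=\Delta$, the optimal orders are as follows.

| Criteria | Exact dominance | Tolerance $\iota$, worst case over $n$ |
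|---|---|---|
| 1 | $n^{1/2}$ | $\ln(1/\iota)$ |
| 2 | $n^{3/5}$ | $\iota^{-1/3}$ |
| 3 | $n^{2/3}$ | $\iota^{-1/2}$ |
| 4 | $n^{5/7}$ | $\iota^{-3/5}$ |

These are worst-case orders, and they give no numerical estimate for a small instance. In the four-criterion study of Hu et al. (2011), the componentwise maximum of the two benchmarks in their Table 1 costs about $1.34$ and dominates both. Similarly, Theorem 2 compares worst cases. It does not assert that the two notions of dominance need comparable budgets on each instance.

## 5 Conclusions

For a fixed weight region and semi-deviation losses, one allocation can dominate every nominal allocation with a budget sublinear in the number of sites. We have found the worst-case order of this budget for every tolerance up to $1/2$. For exact dominance, the same order suffices for general multivariate convex disutilities. We have not determined how the constants depend on $\mathcal P$, or what budget (2.3) needs when a tolerance is allowed.

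## A Proofs

### A.1 A Packing Lemma

The following lemma adapts the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975), using the parametrization of Minty (1962). The adaptation handles weights near the boundary of $\Delta$.

**Lemma 1** *Let $\delta\in(0,1]$ and $(w^k,z^k)\in\mathcal P\times[0,1]^m$ for $k=1,\dots,N$.*

1. *If $w^k\cdot z^l<w^k\cdot T_\delta z^k$ for all $k\ne l$, then $N\le C\delta^{-d/2}$.*
2. *If the same inequality holds for all $k<l$, then $N\le C\delta^{-(d+2)/2}$.*
3. *Let $d\ge1$ and $\delta\le\lambda\le1$, and fix $i$. If $0<w_i^k\le\lambda$ for all $k$, and $w^k\cdot z^l<w^k\cdot z^k-\delta$ for all $k\ne l$, then $N\le C\lambda^{1/2}\delta^{-d/2}$.*

**Proof:** For $I\subseteq\{1,\dots,m\}$, let $w_I$ be $w$ with the coordinates outside $I$ set to zero. The set
$$F_I:=\{w_I:w\in\operatorname{span}\mathcal P\}\cap\{v:\mathbf 1\cdot v=1\}$$
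is empty or an affine space of dimension at most $d$. In the latter case, let $\Pi_I$ be the orthogonal projection onto its direction space. Choose a Euclidean $\sqrt\delta$-net of $\{v\in F_I:\|v\|_2\le1+\sqrt m\}$ with at most $C\delta^{-d/2}$ points. For each net point $p$, define
$$\psi_{I,p}(z):=p\cdot z-\tfrac12\|\Pi_Iz\|_2^2 .$$
There are at most $C\delta^{-d/2}$ such functions, each bounded by $C$ in absolute value on $[0,1]^m$.

We assign to each $(w,z)\in\mathcal P\times[0,1]^m$ one of these functions $\psi$ so that, for all $z'\in[0,1]^m$,
$$\psi(z')\ge\psi(z)-\delta/2\quad\Longrightarrow\quad w\cdot z'\ge w\cdot T_\delta z. \tag{A.1}$$
Let $I:=\{i:z_i>\delta\}$. If $w_I=0$, then $w\cdot T_\delta z=0$ and any function will do. Otherwise let $v:=w_I/\|w_I\|_1$, and take $\psi=\psi_{I,p}$ with $p$ within $\sqrt\delta$ of $v+\Pi_Iz$. For $h:=z'-z$,
$$\psi(z')-\psi(z)=v\cdot h+(p-v-\Pi_Iz)\cdot\Pi_Ih-\tfrac12\|\Pi_Ih\|_2^2\le v\cdot h+\delta/2 .$$
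The premise of (A.1) therefore gives $v\cdot z'\ge v\cdot z-\delta$. Hence $w\cdot z'\ge w_I\cdot z'\ge w_I\cdot(z-\delta\mathbf 1)=w\cdot T_\delta z$.

Suppose $k<l$ are assigned the same $\psi$. In part (2), (A.1) forces $\psi(z^l)<\psi(z^k)-\delta/2$, so each function is assigned at most $C/\delta$ times. In part (1), the inequality also holds with $k$ and $l$ exchanged, so each function is assigned at most once.

For part (3), first suppose that $w_i$ is not constant on $\mathcal P$. Choose a basis $b^1,\dots,b^d$ of the direction space of $\mathcal P$ with $b^1_i=1$ and $b^h_i=0$ for $h\ge2$. Fix $w^0\in\mathcal P$, write $w^k=w^0+\sum_h\alpha^k_hb^h$, and put $\beta^k_h:=b^h\cdot z^k$. The points
$$p^k:=(\lambda^{-1/2}\alpha^k_1+\lambda^{1/2}\beta^k_1,\ \alpha^k_2+\beta^k_2,\ \dots,\ \alpha^k_d+\beta^k_d)$$
lie in a box with sides $C\sqrt\lambda,C,\dots,C$. Since $(a+b)^2\ge4ab$, for $k\neq l$ we have
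$$\|p^k-p^l\|_2^2\ge4(w^k-w^l)\cdot(z^k-z^l)>8\delta .$$
A volume comparison, using $\delta\le\lambda$, gives the bound. If $w_i$ is constant on $\mathcal P$, it is positive, so $\lambda\ge c$. The same argument then applies with any basis and with $1$ in place of $\lambda$. □

### A.2 Proof of Proposition 1

The allocations within the stated budget form a compact set, and each test defines a closed subset. It therefore suffices to treat a finite set $\mathcal T_0\subseteq\mathcal T$.

Fix $s<S$ and a distribution $\nu$ on $\mathcal T_0$. Draw $4R_s+1$ independent tests from $\nu$. By symmetry, the last is essential at $(2^s\delta,2^s\epsilon)$ with probability less than $1/4$. Thus some sum of $4R_s$ benchmarks from $\mathcal T_0$ fails a set of tests of $\nu$-measure at most $1/4$. By the minimax theorem for finite games, there is a random such sum $X_s$ that fails each test of $\mathcal T_0$, at $(2^s\delta,2^s\epsilon)$, with probability at most $1/4$.

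Take the $X_s$ independent of each other and of $A$. Put $X:=\sum_{s<S}X_s$ and $x:=E[X]+2\delta\mathbf 1$. This allocation is within the stated budget.

Fix $(u,y)\in\mathcal T_0$. Let $\tau$ be the first $s<S$ for which $X_s$ passes this test at $(2^s\delta,2^s\epsilon)$, and let $\tau:=S$ if there is none. Then $P(\tau\ge s)\le4^{-s}$, so $E[2^\tau]\le2$.

At $(2^S\delta,2^S\epsilon)$ every allocation passes, because either the misallocation vanishes or the tolerance is at least one. By monotonicity, $X$ always passes at $(2^\tau\delta,2^\tau\epsilon)$. The function $G(\cdot):=E[u(M(\cdot))]$ is convex and nonincreasing, so
$$G(x)\le G\big(E[X+2^\tau\delta\mathbf 1]\big)\le E\big[G(X+2^\tau\delta\mathbf 1)\big]\le G(y)+2\epsilon. \qquad\square$$

### A.3 Proof of Proposition 2

We begin with notation valid for any list of tests. Put
$$Z:=\min_lM(y^l),\qquad D^k:=\min_{l\ne k}M(y^l)-Z\ge0 .$$
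For each outcome and criterion $i$, at most one $k$ has $D^k_i>0$. Consequently $M(y^k)\ge Z+\sum_{l\ne k}D^l$. Also $M(\sum_{l\ne k}y^l)\le Z+D^k$. By (2.1), each essential $k$ satisfies
$$E\big[u_k(T_\delta(Z+D^k))\big]>E\Big[u_k\Big(Z+\sum_{l\ne k}D^l\Big)\Big]+\epsilon. \tag{A.2}$$

**Step 1: classifying the essential indices.** Let $u_k(z)=(w^k\cdot z-\eta_k)_+$. Define subsets of $[0,1]^m$ and measures on it by
$$H_k:=\{z:w^k\cdot z>\eta_k\},\qquad \hat H_k:=\{z:w^k\cdot T_\delta z>\eta_k\}\subseteq H_k,$$
$$\mu_{li}(V):=E\int_0^1D_i^l\,1\{Z+tD^l\in V\}\,dt .$$
Differentiation along segments gives
$$E[u_k(T_\delta(Z+D^k))-u_k(T_\delta Z)]\le\sum_iw_i^k\mu_{ki}(\hat H_k),$$
$$E[u_k(Z+D^l)-u_k(Z)]=\sum_iw_i^k\mu_{li}(H_k).$$
A convex function on $\mathbb R_+$ that vanishes at zero is superadditive. Hence
$$u_k\Big(Z+\sum_{l\ne k}D^l\Big)-u_k(Z)\ge\sum_{l\ne k}[u_k(Z+D^l)-u_k(Z)].$$
Combining these relations with (A.2) and $u_k(T_\delta Z)\le u_k(Z)$ yields
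$$\sum_iw_i^k\Big[\mu_{ki}(\hat H_k)-\sum_{l\ne k}\mu_{li}(H_k)\Big]>\epsilon .$$
Put $\epsilon':=\epsilon/m$. For each essential $k$, choose a criterion $i=i(k)$ whose term exceeds $\epsilon'$, and let $\sigma_k:=\mu_{ki}(\hat H_k)$. Then
$$w_i^k\sigma_k>\epsilon',\qquad\sum_{l\ne k}\mu_{li}(H_k)<\sigma_k. \tag{A.3}$$
The essential indices are partitioned into the classes
$$Q_{is}:=\{k:i(k)=i,\ 2^s\epsilon'\le\sigma_k<2^{s+1}\epsilon'\},\qquad s\ge0.$$

**Step 2: selecting separated points.** Let $Q\subseteq Q_{is}$, and suppose Borel sets $V_k$ satisfy $\mu_{ki}(V_k)\ge\sigma_k/2$ for $k\in Q$. We claim that there are $Q'\subseteq Q$ with $|Q'|\ge|Q|/9$ and points $z^k\in V_k$ such that $z^l\notin H_k$ for distinct $k,l\in Q'$.

Draw each $z^k$ from $\mu_{ki}$ restricted to $V_k$ and normalized. Since $\sigma_l\ge\sigma_k/2$ within a class, $P(z^l\in H_k)\le4\mu_{li}(H_k)/\sigma_k$. By (A.3), some realization has at most $4|Q|$ ordered pairs $k\ne l$ with $z^l\in H_k$. The graph formed by these pairs has average degree at most $8$. Turán's theorem gives an independent set of size at least $|Q|/9$, proving the claim.

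If $\delta>0$, take $V_k=\hat H_k$. Lemma 1(1) gives
$$|Q_{is}|\le C\delta^{-d/2}. \tag{A.4}$$

**Step 3: a bound independent of $\delta$.** Let $Q\subseteq Q_{is}$ be nonempty, with $w_i^k\le\lambda\le1$ and $w_i^k\sigma_k\ge\gamma>0$ for all $k\in Q$. We show that
$$|Q|\le C(\lambda/\gamma^d)^{1/(d+2)}. \tag{A.5}$$
The probabilities $p_k:=P(D_i^k>0)$ sum to at most one. Hence at least half of the indices in $Q$ have $p_k\le2/|Q|$, and we retain these. Put $\rho:=\gamma|Q|/4$. Since $\sigma_k\le p_k$, we have $\gamma\le2\lambda/|Q|$, and so $\rho\le\lambda$.

Let $V_k:=\{z\in[0,1]^m:w^k\cdot z>\eta_k+\rho\}$. Using $w_i^kD_i^k\le w^k\cdot D^k$ and integrating along the segment, we obtain
$$w_i^k\,\mu_{ki}(H_k\setminus V_k)\le\rho p_k\le\gamma/2\le w_i^k\sigma_k/2 .$$
Thus $\mu_{ki}(V_k)\ge\sigma_k/2$. Step 2 and Lemma 1(3), with $\rho$ in place of $\delta$, give $|Q|/18\le C\lambda^{1/2}(\gamma|Q|/4)^{-d/2}$. This is (A.5).

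**Step 4: summing over the classes.** Split $Q_{is}$ according to whether $w_i^k\le2^{-s/2}$. Apply (A.5) with $(\lambda,\gamma)=(2^{-s/2},\epsilon')$ where this holds, and with $(1,2^{s/2}\epsilon')$ elsewhere. Since $d\ge1$,
$$|Q_{is}|\le C\,2^{-s/(2d+4)}\epsilon^{-d/(d+2)}. \tag{A.6}$$
Summation over $i$ and $s$ proves the first bound.

For the second, let $s_0:=\lceil2d\log_2(e+\delta^{(d+2)/2}/\epsilon)\rceil$. By (A.6), the classes with $s\ge s_0$ contain at most $C\delta^{-d/2}$ indices in total. By (A.4), the others contain at most $Cs_0\delta^{-d/2}$. □

### A.4 Proof of Proposition 3

We use $Z$, $D^k$ and (A.2) from Appendix A.3. Let $Q$ be the set of essential indices.

**Step 1: reduction to weighted points.** Put $W:=Z+\sum_lD^l\in[0,1]^m$ and $\Omega_k:=\{D^k\ne0\}$. Each outcome belongs to at most $m$ of these events. Define the nonnegative functions
$$f_k(z):=u_k(T_\delta z)-u_k(0),\qquad g_k(z):=u_k(z)-u_k(T_\delta z).$$
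In (A.2), the left integrand is at most $u_k(T_\delta W)$. The right integrand is at least $u_k(0)$ on $\Omega_k$ and equals $u_k(W)$ outside it. Therefore
$$\sigma_k:=E[f_k(W)1_{\Omega_k}]>E[g_k(W)1_{\Omega_k^c}],\qquad k\in Q. \tag{A.7}$$

For each $k\in Q$, draw an outcome $\omega_k$ with density $f_k(W)1_{\Omega_k}/\sigma_k$ with respect to $P$. Let $z^k:=W(\omega_k)$ and $a_k:=\sigma_k/f_k(z^k)$. For distinct $k,l\in Q$, set
$$\theta_{kl}:=\begin{cases}1,&\omega_l\in\Omega_k,\\ a_lg_k(z^l)/\sigma_k,&\omega_l\notin\Omega_k.\end{cases}$$
Terms of the first kind sum to at most $m|Q|$. For fixed $k$, terms of the second kind have expected sum at most
$$\sigma_k^{-1}\sum_{l\ne k}E[g_k(W)1_{\Omega_l\setminus\Omega_k}]\le m,$$
by (A.7). Fix a realization with $\sum_{k\ne l}\theta_{kl}\le2m|Q|$. Then $Q_0:=\{k\in Q:\sum_{l\ne k}\theta_{kl}\le4m\}$ contains at least half of $Q$. Moreover,
$$a_l\ge a_k\quad\Longrightarrow\quad\theta_{kl}\ge\min\{1,\ g_k(z^l)/f_k(z^k)\}. \tag{A.8}$$

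**Step 2: deleting points in rounds.** We empty $Q_0$ as follows. Let $J$ be the set of remaining indices, and choose $k\in J$ with the smallest $a_k$. Define
$$F(h):=\max_{l\in J}u_k(T_hz^l).$$
Then $F(h)=u_k(0)$ for $h\ge1$, and $F(\delta)-u_k(0)\ge f_k(z^k)>0$. Since $\sum_{j\ge0}2^{-j/4}<7$, there is an integer $j\ge0$ such that $h:=2^j\delta$ satisfies
$$F(h)-F(2h)\ge2^{-j/4}f_k(z^k)/7 .$$
In particular $h<1$. Call $j$ the *scale* of the round, and delete
$$J':=\{l\in J:u_k(z^l)\ge F(h)\}.$$

The map $t\mapsto u_k(T_tz^l)$ is convex, because $u_k$ is convex and nondecreasing. For $l\in J'$ it follows that
$$g_k(z^l)\ge\frac{\delta}{2h}\big[u_k(z^l)-u_k(T_{2h}z^l)\big]\ge\frac{\delta}{2h}\big[F(h)-F(2h)\big]\ge\frac{2^{-5j/4}}{14}f_k(z^k).$$
By (A.8) and the definition of $Q_0$,
$$|J'|\le1+56m\,2^{5j/4}. \tag{A.9}$$

**Step 3: counting the rounds.** In the round just described, let $l^*$ attain $F(h)$. Then $l^*\in J'$, so every round deletes an index. Let $z\mapsto t\,w\cdot z-b$ be an affine piece of $u_k$ that is active at $T_hz^{l^*}$. Every $l\in J\setminus J'$ satisfies
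$$t\,w\cdot z^l-b\le u_k(z^l)<F(h)=t\,w\cdot T_hz^{l^*}-b,$$
and hence $w\cdot z^l<w\cdot T_hz^{l^*}$. Record the pair $(w,z^{l^*})$.

The pairs recorded at scale $j$, in chronological order, satisfy Lemma 1(2) with $2^j\delta$ in place of $\delta$. There are therefore at most $C(2^j\delta)^{-(d+2)/2}$ rounds of that scale. With (A.9),
$$|Q|\le2|Q_0|\le C\delta^{-(d+2)/2}\sum_{j\ge0}2^{j(5/4-(d+2)/2)} .$$
The series converges because $d\ge1$. □

### A.5 Proof of Proposition 4

Fix $w^0$ in the relative interior of $\mathcal P$, and a linear isometry $U$ from $\mathbb R^d$ onto the direction space of $\mathcal P$. Choose $c_0\in(0,1/16]$ such that $w^0+U\xi\in\mathcal P$ whenever $\|\xi\|_2\le c_0$. Take an integer $C_0\ge\max\{8,d/c_0^2\}$, and put
$$C_1:=4C_0,\qquad r:=C_0k^2,\qquad\delta:=1/(2r).$$

**The loss vectors.** A *group* is a pair $g=(\ell_g,\kappa_g)\in\{0,\dots,L-1\}\times\{0,\dots,k-1\}^d$. Define
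$$v^g:=U\kappa_g/\sqrt r,\qquad w^g:=w^0+v^g,$$
$$z^g:=v^g+\big(\tfrac34-w^0\cdot v^g-\tfrac12\|v^g\|_2^2+\ell_g\delta\big)\mathbf 1 .$$
Since $\|v^g\|_2\le c_0$ and $\ell_g\delta\le1/16$, we have $w^g\in\mathcal P$ and $z^g\in[1/2,1]^m$. Expansion gives
$$w^g\cdot(z^h-z^g)=\delta\big(\ell_h-\ell_g-\|\kappa_h-\kappa_g\|_2^2\big).$$
Let $\eta_g:=w^g\cdot z^g-\delta$. By integrality,
$$N(g):=\{h:w^g\cdot z^h>\eta_g\}=\{h:\|\kappa_h-\kappa_g\|_2^2\le\ell_h-\ell_g\}.$$

**The instance.** Give each group $r$ private sites, and add one common site. By (3.1), this uses $1+rLk^d\le n$ sites. Any remaining sites have zero risk share.

Choose group $g$ with probability $\pi_g$ proportional to $2^{-\ell_g}$, so that $\pi_g\ge2^{-L}k^{-d}$. Then choose one of its private sites uniformly. Row $i$ of $A$ puts $z_i^g$ on this site and $1-z_i^g$ on the common site.

Benchmark $y^g\in\mathcal X$ gives $1/2$ to the common site and $\delta$ to each private site of $g$. Its misallocation is $z^g-\delta\mathbf 1$ when $g$ is chosen, and $z^h$ when $h\ne g$ is chosen. Let $\mathcal Y$ consist of any $\min\{q,Lk^d\}$ of these benchmarks.

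**The required budget.** Let $x$ be feasible for (2.2), and let $b_h$ be its total on the private sites of $h$. Then
$$E[(w^g\cdot M(x)-\eta_g)_+]\ge\sum_{h\in N(g)}\pi_h(w^g\cdot z^h-\eta_g-b_h/r),$$
$$E[(w^g\cdot M(y^g)-\eta_g)_+]=\sum_{h\in N(g)}\pi_h(w^g\cdot z^h-\eta_g)-\pi_g\delta .$$
For $y^g\in\mathcal Y$, feasibility and (3.1) give
$$\sum_{h\in N(g)}\frac{\pi_h}{\pi_g}\,b_h\ge\frac12-\frac{r\iota}{\pi_g}\ge\frac14 .$$
Sum these inequalities over the benchmarks. The total coefficient of each $b_h$ is at most $\sum_{t\ge0}2^{-t}(2\sqrt t+1)^d\le C$. Hence $\|x\|_1\ge c|\mathcal Y|$. □

### A.6 Proofs of Theorems 1 and 2

The sum of the benchmarks is feasible, so $B(n,q,\iota)\le q$. For the other upper bounds we take $\mathcal Y=\mathcal X$.

**Upper bounds for $d\ge1$.** Apply Propositions 1 and 3 with $\delta=n^{-2/(d+4)}$ and $\epsilon=0$. They give an allocation satisfying (2.3) with budget at most
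$$2n\delta+C\sum_{s\ge0}(2^s\delta)^{-(d+2)/2}\le Cn^{(d+2)/(d+4)} .$$
This proves the upper bound in Theorem 2. It also proves the upper bound in Theorem 1 when $\iota<1/n$ and $\Lambda=n^{2/(d+4)}$.

For any $\iota>0$, Propositions 1 and 2 with $\delta=0$ and $\epsilon=\iota/2$ give a budget of at most
$$C\sum_{s\ge0}(2^s\epsilon)^{-d/(d+2)}\le C\iota^{-d/(d+2)}.$$

It remains to treat $0<\iota<1/n$ with $\Lambda=\ln(e/(n\iota))$. Take $\delta=(\Lambda/n)^{2/(d+2)}\le1$ and $\epsilon=\iota/2$. Then
$$(2^s\delta)^{(d+2)/2}/(2^s\epsilon)\le2^{sd/2}\Lambda e^\Lambda .$$
The second bound of Proposition 2 allows $R_s\le C2^{-sd/2}\delta^{-d/2}(s+\Lambda)$. The budget in Proposition 1 is thus at most $2n\delta+C\Lambda\delta^{-d/2}\le C\Phi(n,\iota)$.

**Upper bounds for $d=0$.** Let $\mathcal P=\{w\}$ and $G_\eta(x):=E[(w\cdot M(x)-\eta)_+]$. Let $y^\eta$ minimize $G_\eta$ over $\mathcal X$. The violation $r_\eta(x):=G_\eta(x)-G_\eta(y^\eta)$ is continuous in $\eta\in[0,1]$.

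Suppose all violations are at most $\tau$, and some exceed $\tau/2$. Let $\eta^*$ be the largest threshold with $r_{\eta^*}(x)\ge\tau/2$, and put $x':=x+y^{\eta^*}$. The improvement
$$G_\eta(x)-G_\eta(x')=\int_\eta^\infty P\big(w\cdot M(x')\le t<w\cdot M(x)\big)\,dt$$
is nonnegative, nonincreasing in $\eta$, and at least $\tau/2$ at $\eta^*$. All violations of $x'$ are therefore at most $\tau/2$. Starting from $x=0$ and $\tau=1$, a budget of $\lceil\log_2(1/\iota)\rceil$ suffices.

For exact dominance, let $\alpha$ be the smallest positive coordinate of $w$. By (2.1),
$$w\cdot M(x+\delta\mathbf 1)\le(w\cdot M(x)-\alpha\delta)_+ .$$
Let $K:=\lceil\sqrt n\rceil$ and $x:=\sum_{k=1}^Ky^{k/K}+\mathbf 1/(\alpha K)$, so that $\|x\|_1\le C\sqrt n$. For $\eta\in[(k-1)/K,k/K]$ and $y\in\mathcal X$,
$$G_\eta(x)\le G_{\eta+1/K}(y^{k/K})\le G_{k/K}(y^{k/K})\le G_{k/K}(y)\le G_\eta(y).$$
When $d=0$, each $u\in\mathcal U$ agrees on $[0,1]^m$ with a constant plus a nonnegative combination of hinge functions. Thus (2.3) holds as well.

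**Lower bounds.** Let every row of $A$, and the single benchmark, equal the first unit vector. The constraint at $\eta=0$ gives $B(n,q,\iota)\ge1-\iota\ge1/2$. We may therefore assume that $\Phi=\Phi(n,\iota)$, and hence $n$, exceeds a sufficiently large constant.

Let $\beta\in(0,1/2]$ be a sufficiently small constant. In each case below, (3.1) holds and $Lk^d\ge c\Phi$, so Proposition 4 gives the lower bound.

- If $d=0$, take $L=\lfloor\beta\Phi\rfloor$ and $k=\lceil\sqrt L\rceil$. Then $C_1Lk^2\le4C_1\beta^2n\le n$ and $C_12^Lk^2\iota\le4C_14^Le^{-\Phi}\le1$.
- If $d\ge1$ and $\iota\ge1/n$, take $L=1$ and $k=\lfloor(2C_1\iota)^{-1/(d+2)}\rfloor$.
- If $d\ge1$ and $\iota<1/n$, take $L=\lceil\beta\Lambda\rceil$ and $k=\lfloor(n/(4C_1L))^{1/(d+2)}\rfloor$. The second condition of (3.1) is immediate. The third follows from $2^Ln\iota\le2^{\Lambda+1}n\iota\le4$. For large $n$ we have $L\le2\beta n^{2/(d+4)}$ and $k^2\ge c\,n^{2/(d+4)}$, with $c$ independent of $\beta$. This gives the first condition.

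This completes Theorem 1. The last assertion of Theorem 2 follows by taking $\mathcal P=\Delta$, so that $d=m-1$, and noting that general dominance implies positive linear dominance. □
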